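\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When One Known Market Defeats Every Bonus Plan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
A decision maker divides a fixed bonus among investment firms according to their returns. Lagziel and Lehrer proved impossibility theorems for plans that must work in all markets. We show that the failure can occur within one market whose distribution is known, and we find how many assets it takes. Returns are countably supported and plans are Borel. In an explicit market of three nonnegative assets with equal means, a plan that makes all optimal profiles equilibria must ignore each firm's own return whenever returns are nonnegative. Next, let two firms face an unknown menu of portfolios of $n$ known assets with distinct means. If $n\le3$ and the returns have a finite moment of order greater than one, there is a plan whose equilibria are exactly the optimal profiles, whatever the menu. If $n\ge4$, then in a Baire-typical market only constant plans have an optimal equilibrium for every menu. With finite means alone, the positive result holds for $n=2$ and can fail for $n=3$.
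\end{quote}

\noindent\emph{Journal of Economic Literature} classification numbers: C72, D47, D86, G11, G23.

\medskip
\noindent Keywords: Bonus plans; Delegated investment; Bounded completeness; Wiener--Hopf method.

\section{Introduction}

An investor who rewards fund managers out of a fixed budget would like a better portfolio to earn a larger expected bonus. When returns are bounded she can pay linearly in them. When they are unbounded she cannot, and she has to look for a bounded rule that gives the same incentives.

Lagziel and Lehrer (2015), henceforth LL, give two answers to this problem. In every market, the decision maker (DM) has a plan under which investing in the best asset is an equilibrium. However, with two firms only constant plans do this in all markets. With more firms, a plan that makes every optimal profile an equilibrium in all markets ignores each firm's own return. LL read these results as a contrast between stationary markets and markets that change considerably. Accordingly, their impossibility proofs take the plan as given and then construct a market against it.

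We reverse this order. The assets are fixed first, and the DM knows their joint distribution when she chooses the plan. We show that the firms' freedom to form portfolios can still rule out every nontrivial plan.

Our first result concerns one explicit market, a race among three horses. In it, a plan that makes all optimal profiles equilibria also makes it an equilibrium for all firms to throw the money away. Thus the existence theorem of LL cannot be improved to give a plan whose equilibria are exactly the optimal profiles. The race has three best assets, and all its moments are finite. We prove that the improvement is always possible if there are at most two best assets and some moment of order $p>1$ is finite.

The other results do not require assets with equal means. Suppose that the firms can invest only in a menu of funds, each of which is a portfolio of $n$ underlying assets. The DM knows the assets, but not the menu. We ask for one plan whose equilibria are exactly the optimal profiles for every menu. For two firms and assets with distinct means, the answer is as follows.

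\begin{center}
\begin{tabular}{l|c|c|c}
 & $n=2$ & $n=3$ & $n\ge4$\\ \hline
finite moment of order $p>1$ & exists & exists & typically does not exist\\
finite means & exists & need not exist & typically does not exist
\end{tabular}
\end{center}

The word ``typically'' refers to Baire category in a weighted total variation metric. In the last column we prove more: both impossibility theorems of LL hold, with their conclusions valid for all real returns, even if the plan has to work only for the menus of one typical market.

\subsection{Related literature}

The closest work is LL, whose model we use and which is developed further in Lagziel and Lehrer (2018). Foster and Young (2010) show how managers who can reshape the distribution of returns game performance fees. Barron, Georgiadis and Swinkels (2020) study contracts for an agent who can add mean-preserving risk, and Nutz and Zhang (2021) design rank-based rewards in risk-taking contests. The agents in these three papers have an infinite-dimensional choice of distributions. Our firms choose a few portfolio weights. We know of no earlier impossibility theorem for bonus plans over a fixed finite list of assets.

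A rich set of actions is known to favor linear contracts; see Diamond (1998) and Carroll (2015). The first step in our example is an argument of this kind. Plans that ignore a firm's own return are called impartial here, after de Clippel, Moulin and Tideman (2008).

There is also a statistical parallel. The rare large outcomes in the proofs of LL recall Bahadur and Savage (1956). A family of distributions may admit an unbounded unbiased estimator of zero but no nontrivial bounded one; see Hoeffding (1977) and Mattner (1993). Our negative results find this phenomenon among the portfolios of finitely many assets.

Three of our tools are borrowed. Removing the terms of a functional equation by finite differences is standard in characterization problems (Kagan, Linnik and Rao, 1973). Lemma \ref{L:poisson} and case (ii) in the proof of Lemma \ref{L:heavy} are versions of known facts about cyclic vectors of the backward shift (Douglas, Shapiro and Shields, 1970). Lemma \ref{L:balance} follows the Wiener--Hopf method (Noble, 1958).

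\subsection{Outline of the paper}

Section \ref{S:example} analyzes the race, and Section \ref{S:model} sets out the general model. Subsection \ref{S:few} constructs plans for markets with few assets. Subsection \ref{S:typical} proves the impossibility theorem for typical markets, and Subsection \ref{S:heavy} examines the moment assumption. Section \ref{S:end} concludes.

\section{A motivating example: a three-horse race}\label{S:example}

Let $J$ be uniform on $\{1,2,3\}$, and let $N$ be an independent Poisson variable with mean $1$, so that $E[2^N]=e$. The assets are
\[
X_1=\one_{\{J=1\}},\qquad X_2=\one_{\{J=2\}},\qquad X_3=\frac{2^N}{e}\one_{\{J=3\}}.
\]
Each is a bet on one horse, and the third pays a lottery with mean $1$. Each of $k\ge2$ firms chooses a convex combination of the assets. If the realized returns are $r=(r_1,\dots,r_k)$, firm $i$ receives the share $f_i(r)\in[0,1]$ of the bonus.

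Every portfolio has mean $1/3$, so every profile is optimal for the DM. She may therefore wish to leave the choice among them to the firms.

\begin{theorem}\label{T:race}
If every profile of portfolios in the race is an equilibrium, then on $[0,\infty)^k$ each $f_i(r)$ is independent of $r_i$.
\end{theorem}

Now add a worthless asset $X_4=0$. If all optimal profiles are equilibria, the theorem applies, and it is also an equilibrium for every firm to hold only $X_4$.

The proof uses the following property of the Poisson distribution.

\begin{lemma}\label{L:poisson}
Let $(a_j)_{j\in\Z}$ be bounded. If $a_j=0$ and $E[a_{j+N}]=0$ for all sufficiently negative $j$, then $a_j=0$ for all $j$.
\end{lemma}

\begin{proof}
Otherwise, let $l$ be the least index with $a_l\ne0$. For large $m$, the equation at $j=l-m$ reads $\sum_{i\ge0}a_{l+i}/(m+i)!=0$. Hence
\[
|a_l|\le \|a\|_\infty\sum_{i\ge1}(m+1)^{-i}=\|a\|_\infty/m .
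\]
Letting $m\to\infty$ gives a contradiction.
\end{proof}

Throughout the paper, $\iota=(1,0,\dots,0)\in\R^k$ and $\Delta_h\varphi(r)=\varphi(r+h\iota)-\varphi(r)$. The symbol $\one$ without a subscript denotes a vector of ones.

\begin{proof}[Proof of Theorem \ref{T:race}]
It suffices to consider firm $1$. If firm $j$ uses the weights $(x_j,y_j,z_j)$, the expected share of firm $1$ is
\[
\tfrac13\left(f_1(x)+f_1(y)+E[f_1(2^Nz/e)]\right).
\]
By assumption, this does not depend on $(x_1,y_1,z_1)$. Put $D(r,h)=\Delta_h^2f_1(r)$ for $h\ge0$.

Let $r\in[0,1/2]^k$ and $r_1+h\le1/2$, and let each firm $j\ge2$ use $x_j=y_j=r_j$. Firm $1$ is indifferent between $(x_1,y_1)=(r_1+2h,r_1)$ and $(r_1+h,r_1+h)$, and these have the same $z_1$. Therefore
\begin{equation}\label{E:local}
D(r,h)=0 .
\end{equation}

Next, let every firm use $x_j=y_j=(1-z_j)/2$. Then
\[
2f_1((\one-z)/2)+E[f_1(2^Nz/e)]
\]
is independent of $z_1$ on $[0,1]^k$. The second differences of the first term in $z_1$ vanish by \eqref{E:local}, so those of the second term vanish too. Thus $E[D(2^Nr,2^Nh)]=0$ for all sufficiently small nonnegative $(r,h)$.

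For any nonnegative $(r,h)$, Lemma \ref{L:poisson} now applies to $a_j=D(2^jr,2^jh)$ and gives $D(r,h)=0$. The sequence $f_1(r+ih\iota)$, $i=0,1,\dots$, is therefore an arithmetic progression. It is bounded, so it is constant.
\end{proof}

\begin{remark}\normalfont
Unbounded returns alone do not cause the failure. Replace the law of $N$ by the heavier-tailed $\Pr(N=j)=\frac34 4^{-j}$, and replace $e$ by $3/2$. Put $u(x)=0$ for $x<0$, $u(x)=x$ on $[0,1]$, and $u(x)=\frac32 2^{-j}x$ on $(2^j,2^{j+1}]$ for $j\ge0$. Since $N$ is now memoryless, $E[u(2^Nt)]=E[2^Nt]$ for $t\in[0,1]$. Hence $E[u(q)]=E[q]$ for every portfolio $q$ of the four assets. As $0\le u\le3$, we may use the shares $\frac1k+\frac{1}{3k(k-1)}\sum_j(u(r_i)-u(r_j))$. Their equilibria are exactly the optimal profiles. Outside this remark, $N$ is always Poisson with mean $1$.
\end{remark}

\section{The model}\label{S:model}

A \emph{market} is a list $A=(X_1,\dots,X_n)$ of random variables, called assets, on one probability space. Each takes countably many values and has a finite mean. A \emph{portfolio} is a convex combination $q=\sum_jw_jX_j$. A \emph{submarket} of $A$ is a market whose assets are portfolios of $A$. Submarkets are the menus of the introduction.

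A \emph{bonus plan} for $k\ge2$ firms is a Borel function $f:\R^k\to[0,1]^k$ with $\sum_if_i=1$. Firm $i$ chooses a portfolio $q_i$ and obtains $E[f_i(q_1,\dots,q_k)]$. A profile is an \emph{equilibrium} if no firm gains by changing its portfolio. It is \emph{optimal} if every $q_i$ has the largest mean available in the market.

\begin{definition}
A plan is \emph{optimal} in a market if some optimal profile is an equilibrium. It is \emph{strongly optimal} if all optimal profiles are equilibria. It is \emph{exact} if the equilibria are precisely the optimal profiles.
\end{definition}

\begin{definition}
A plan is \emph{universal over $A$} if it is optimal in every submarket of $A$. It is \emph{strongly universal over $A$} if it is strongly optimal in every submarket of $A$. It is \emph{impartial} if each $f_i(r)$ is independent of $r_i$ on $\R^k$.
\end{definition}

The two notions of universality are those of LL, with ``all markets'' replaced by ``all submarkets of $A$'', except that we do not exclude constant plans by definition. Under an impartial plan, every profile is an equilibrium in every market.

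\begin{remark}\normalfont
Let $k=2$, let $f$ be universal over $A$, and let $q,q'$ be portfolios with $E[q]<E[q']$. The only optimal profile in the submarket $(q,q')$ is $(q',q')$. Neither firm gains by deviating to $q$, so
\begin{equation}\label{E:sandwich}
E[f_1(q,q')]\le E[f_1(q',q')]\le E[f_1(q',q)].
\end{equation}
Define the antisymmetric function $g(y,x)=f_1(y,x)-f_1(x,y)$. Then for all portfolios $q,q'$,
\begin{equation}\label{E:sign}
E[g(q,q')]\le0\ \text{ if }E[q]<E[q'],\qquad E[g(q,q')]\ge0\ \text{ if }E[q]>E[q'].
\end{equation}
These are the only consequences of universality that we use.
\end{remark}

\section{Main results}

We begin with the markets in which the DM succeeds. In these markets, the relevant differences between portfolios of equal mean are multiples of a single random variable. We then show that two independent differences of this kind typically leave her only trivial plans.

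\subsection{Few assets}\label{S:few}

\begin{theorem}\label{T:few}
Let $k\ge2$, and suppose that the assets of $A$ have finite moments of some order $p>1$.
\begin{enumerate}
\item[(a)] If at most two assets have the largest mean, some plan is exact in $A$.
\item[(b)] If $n\le2$, or if $n=3$ and the means are not all equal, some nonconstant plan is exact in every submarket of $A$.
\end{enumerate}
Finite means suffice in (a) if the best asset is unique, and in (b) if $n=2$ and the means differ.
\end{theorem}

The plan will compare each pair of firms through a function $F$ of the difference of their returns. This function must be bounded and nearly linear near zero, and it must give no advantage to any of a continuum of fair bets.

\begin{lemma}\label{L:balance}
Let $Y$ take countably many values, with $E[Y]=0$ and $E|Y|^p<\infty$ for some $p>1$. There is a bounded odd $C^1$ function $F$, with $F'$ bounded and $F'(0)=1$, such that
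\[
E[F(tY)]=0\qquad\text{for all }|t|\le1 .
\]
\end{lemma}

\begin{proof}
If $Y$ is symmetric, take $F=\tanh$. Otherwise, on the strip $S=\{0<\re z<p\}$ define
\[
\Lambda(z)=c_0\sum_{y>0}\big(\Pr(Y=y)-\Pr(Y=-y)\big)y^z ,
\]
with $c_0>0$ chosen so that $|\Lambda|\le1$. This function is analytic, and $\Lambda(1)=0$. Fix $1<a_0<a<b<b_0<p$, and put $\Sigma=\{a_0<\re z<b_0\}$ and $H=\{\re z>0\}$.

\emph{Step 1: the zeros of $\Lambda$.}
The function $\tau\mapsto\Lambda(1+i\tau)$ is an absolutely convergent exponential sum with a nonzero coefficient. It is therefore almost periodic and not identically zero. So there are $T,c>0$ such that every interval of length $T$ contains a $\tau$ with $|\Lambda(1+i\tau)|\ge c$.

We use the following compactness theorem (H\"ormander, 1983, Theorem 4.1.9). A sequence of subharmonic functions on a connected open set, uniformly bounded above, either tends to $-\infty$ uniformly on compact sets or has a subsequence that converges in $L^1_{\rm loc}$. The first alternative is impossible for vertical translates of $\log|\Lambda|$. Hence these translates are bounded in $L^1$ on each compact subset of $S$.

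The Laplacian of $\log|\Lambda|$ is $2\pi$ times the counting measure of the zeros. Testing it against a bump function shows that the number of zeros in $\Sigma\cap\{\tau\le\operatorname{Im}z\le\tau+1\}$ is bounded uniformly in $\tau$.

We can therefore form the Blaschke product $B$ of the half-plane $H$ whose zeros are the zeros $\zeta$ of $\Lambda$ in $\Sigma$, with multiplicities. It satisfies $\log|B(z)|=-\sum_\zeta G(z,\zeta)$, where
\[
G(z,\zeta)=\frac12\log\left(1+\frac{4\re z\,\re\zeta}{|z-\zeta|^2}\right)
\]
is the Green function of $H$. For $z,\zeta\in\Sigma$, this kernel has a logarithmic singularity and decays quadratically. Thus the integrals of $|\log|B||$ over discs in $\Sigma$ are uniformly bounded, as are those of $|\log|\Lambda||$. The function $v=\log|\Lambda/B|$ is harmonic in $\Sigma$. By the mean value property, $v$ and its gradient are bounded on $\{a\le\re z\le b\}$.

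\emph{Step 2: factorization.}
Let $\chi$ be a smooth function of $\re z$ that equals $1$ near $(-\infty,a]$ and $0$ near $[b,\infty)$. Put $\psi=\nabla^2(\chi v)$ on $\{a<\re z<b\}$ and $\psi=0$ elsewhere. Then $\psi$ is smooth and bounded. Since
\[
\int_\R G(z,\xi+i\tau)\,d\tau=2\pi\min(\re z,\xi),
\]
the area integral $w(z)=-\frac1{2\pi}\int_HG(z,\zeta)\psi(\zeta)$ is bounded on $H$. It satisfies $\nabla^2w=\psi$.

Consequently, $(\chi-1)v-w$ is bounded and harmonic on $\{0<\re z<b\}$, and $\chi v-w$ is bounded and harmonic on $\{\re z>a\}$. Here a product is read as zero wherever its cutoff factor vanishes. Write these two functions as $\log|K|$ and $\log|L|$, where $K$ and $L$ are bounded, analytic and zero-free on the respective domains.

On the overlap, $|\Lambda K|=|BL|$. After multiplying $L$ by a constant of modulus one, we have $\Lambda K=BL$ there. Hence $\Lambda K$ extends to a bounded analytic function on $H$.

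\emph{Step 3: the function $F$.}
For $x>0$ and $0<\sigma<1$, put
\[
\Gamma(z)=\frac{4K(z)}{K(1)(1-z)(1+z)^2},\qquad F(x)=\frac1{2\pi i}\int_{\re z=\sigma}x^z\,\Gamma(z)\,dz .
\]
Since $\Gamma(z)=O(|z|^{-3})$ at infinity, we may shift the contour and differentiate once under the integral. Letting $\sigma\downarrow0$ shows that $F$ is bounded. Taking $\sigma=1/2$ shows that $F'$ is bounded on $[1,\infty)$. Moving the contour across the pole at $1$ to $\re z=a$ gives
\[
F(x)=x+O(x^{a}),\qquad F'(x)=1+O(x^{a-1}).
\]
The odd extension of $F$ is therefore $C^1$, with bounded derivative and $F'(0)=1$.

For $0<t\le1$, Fubini's theorem gives
\[
c_0E[F(tY)]=\frac1{2\pi i}\int_{\re z=\sigma}t^z\Lambda(z)\Gamma(z)\,dz .
\]
By Step 2 and $\Lambda(1)=0$, the function $\Lambda\Gamma$ is analytic on $H$ and is $O(|z|^{-3})$ at infinity. Moving the contour to $+\infty$ shows that the integral is zero. Oddness covers $-1\le t\le0$. Finally, replace $F$ by its real part.
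\end{proof}

\begin{proof}[Proof of Theorem \ref{T:few}]
Call a pair of portfolios $(q,q')$ \emph{relevant} if $q$ has the largest mean in $A$, in case (a), or if $E[q]\ge E[q']$, in case (b). There are fixed linear combinations $Y,W_1,\dots,W_d$ of the assets, with $E[Y]=0$ and $E[W_j]>0$, such that every relevant pair satisfies
\begin{equation}\label{E:decomp}
q-q'=tY+\sum_j\lambda_jW_j,\qquad |t|\le1,\quad 0\le\lambda_j\le1 .
\end{equation}
In case (a), let $Y$ be the difference of the two best assets, or $0$ if there is only one. Let the $W_j$ be the differences between a fixed best asset and the inferior assets. In case (b), the changes of weights that preserve both the total weight and the mean form a space of dimension at most one. Let $Y$ correspond to a vector spanning it, add one $W_1$ if the means are not all equal, and rescale.

Take $F$ from Lemma \ref{L:balance}. In the cases listed in the last sentence of the theorem, $Y=0$ and we may take $F=\tanh$. For $M\ge1$ we have $E[F(tY/M)]=0$. Writing $W=\sum_j\lambda_jW_j$, we obtain from \eqref{E:decomp} that
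\[
E\left[F\left(\frac{q-q'}M\right)\right]=\frac1M\sum_j\lambda_j\int_0^1E\left[W_jF'\left(\frac{tY+sW}M\right)\right]ds .
\]
Put $Z=|Y|+\sum_j|W_j|$. The $j$th integral differs from $E[W_j]$ by at most
\[
E\Big[|W_j|\sup_{|x|\le Z/M}|F'(x)-1|\Big],
\]
which tends to zero as $M\to\infty$ by dominated convergence. Fix $M$ so large that all these integrals are positive, for all relevant pairs. Then $E[F((q-q')/M)]$ is zero if $E[q]=E[q']$ and positive if $E[q]>E[q']$.

Define the bonus plan
\[
f_i(r)=\frac1k+\frac1{k(k-1)\|F\|_\infty}\sum_{j\ne i}F\left(\frac{r_i-r_j}M\right).
\]
Consider $A$ in case (a), and any submarket in case (b). Against opponents with optimal portfolios, a firm obtains $1/k$ from an optimal portfolio and less from any other. So all optimal profiles are equilibria.

Conversely, an optimal portfolio guarantees at least $1/k$, and strictly more if some opponent's portfolio is not optimal. In a nonoptimal equilibrium the expected shares would therefore sum to more than $1$, which is impossible.
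\end{proof}

\subsection{A typical market}\label{S:typical}

Identify a market with the joint law $\mu$ of its assets. For $p\ge1$, let $\mathcal M_{n,p}$ be the set of countably supported laws on $\R^n$ with finite $p$th moment, with the metric
\[
\sum_{x\in\R^n}(1+|x|^p)\,|\mu(x)-\mu'(x)| .
\]
It is complete, being a closed subset of a weighted $\ell^1$ space. The mean vector $m(\mu)$ is continuous, and finitely supported laws are dense.

\begin{theorem}\label{T:typical}
Let $n\ge4$ and $p\ge1$. There is a dense $G_\delta$ subset of $\mathcal M_{n,p}$ in which every market $A$ has the following properties.
\begin{enumerate}
\item[(a)] For every $k\ge2$, every plan that is strongly universal over $A$ is impartial.
\item[(b)] For $k=2$, every plan that is universal over $A$ is constant on $\R^2$.
\end{enumerate}
\end{theorem}

For Borel plans, parts (a) and (b) imply Theorems 4 and 3 of LL, respectively. The idea is to insert a structure like the race into an event of small probability. We first need a form of Theorem \ref{T:race} that tolerates additional states and small errors.

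\begin{lemma}\label{L:stable}
Fix positive integers $k,d,\nu$ and numbers $\delta,\rho>0$ and $C\ge1$. Put $Q=[-\rho,\rho]^k$. There is $\eta>0$ with the following property. Suppose that $\varphi:\R^k\to[-1,1]$ is Borel and that
\begin{equation}\label{E:ridge}
\Big|\delta\varphi(s)+\delta E[\varphi(2^Nt)]+\sum_{l=1}^d\Phi_l(s+\lambda_lt)-\Psi(s,t)\Big|\le2\eta
\end{equation}
for every $(s,t)\in Q^2$. Here $1/C\le|\lambda_l|\le C$, the $\Phi_l$ are arbitrary functions, and $\Psi$ does not depend on $(s_1,t_1)$. Then $|\Delta_h\varphi(r)|\le1/\nu$ for every $(r,h)\in[-\nu,\nu]^{k+1}$. The same holds with ``almost every'' in both the hypothesis and the conclusion.
\end{lemma}

\begin{proof}
Put $D(r,h)=\Delta_h^{d+1}\varphi(r)$ and $\rho'=\rho/(1+(d+1)C)$. Take successive differences of the expression in \eqref{E:ridge}, in the variables $(s_1,t_1)$, with the steps
\[
(h,0),\ (h,-h/\lambda_1),\ \dots,\ (h,-h/\lambda_d).
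\]
Only $\delta D(s,h)$ survives. With the steps $(0,h),(-\lambda_1h,h),\dots,(-\lambda_dh,h)$, only $\delta E[D(2^Nt,2^Nh)]$ survives. Therefore
\begin{equation}\label{E:small}
|D(r,h)|\le2^{d+2}\eta/\delta,\qquad |E[D(2^Nr,2^Nh)]|\le2^{d+2}\eta/\delta
\end{equation}
on the cube $[-\rho',\rho']^{k+1}$. If \eqref{E:ridge} holds almost everywhere, so does \eqref{E:small}, by Fubini's theorem.

Call $(r,h)$ \emph{good} if \eqref{E:small} holds at all points $2^j(r+ih\iota,h)$ that lie in this cube, where $j\in\Z$ and $i=0,1,\dots$. Every point is good under the first hypothesis, and almost every point is good under the second. We show that, for small $\eta$, the conclusion holds at all good points of $[-\nu,\nu]^{k+1}$.

Otherwise there is a sequence of counterexamples $(\varphi,r,h)$ with $\eta\to0$. Pass to a subsequence along which $\varphi(2^j(r+ih\iota))$ converges to a limit $a_{j,i}\in[-1,1]$ for all $j,i$. Then $|a_{0,1}-a_{0,0}|\ge1/\nu$.

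Fix $i$, and let $b_j$ be the forward difference of order $d+1$ of the sequence $a_{j,\cdot}$ at $i$. If $2^j(i+1)\nu\le\rho'$, then \eqref{E:small} and bounded convergence give $b_j=E[b_{j+N}]=0$. By Lemma \ref{L:poisson}, $b_0=0$. Since $i$ was arbitrary, $a_{0,i}$ is a polynomial in $i$. It is bounded and hence constant, a contradiction.
\end{proof}

Write $[x]$ for the point mass at $x$. Call $\mu$ a \emph{ladder market} if $m(\mu)\notin\R\one$ and
\[
\mu=\delta[b]+\delta\operatorname{Law}(2^Nc)+\mu_0 ,
\]
where $\delta>0$ and the following hold. The vectors $b,c$ are orthonormal and orthogonal to $\one$ and $m(\mu)$. The measure $\mu_0$ is positive and finitely supported. Each of its atoms $x\notin\R\one$ satisfies $\ip bx\ne0$ and $\ip cx\ne0$.

\begin{lemma}\label{L:dense}
For $n\ge4$, ladder markets are dense in $\mathcal M_{n,p}$.
\end{lemma}

\begin{proof}
Let $\mu_1$ be finitely supported, with mean $m_1$, and let $0<\delta<1/3$. Choose $m$ with $|m-m_1|\le\delta^2$ that lies outside $\operatorname{span}(\one,x)$ for every atom $x$ of $\mu_1$. Each atom $x\notin\R\one$ then has a nonzero projection on $\{\one,m\}^\perp$. This space has dimension $n-2\ge2$, so it contains orthonormal vectors $b,c$, neither of which is orthogonal to any such atom. Put
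\begin{align*}
z&=3m-b-ec+(\delta^{-1}-3)(m-m_1),\\
\mu&=\delta[b]+\delta\operatorname{Law}(2^Nc)+\delta[z]+(1-3\delta)\mu_1 .
\end{align*}
Then $m(\mu)=m$. Also $|\ip bz+1|\le\delta$ and $|\ip cz+e|\le\delta$, so $\mu$ is a ladder market. Since $z$ stays bounded and $E[2^{pN}]<\infty$, we have $\mu\to\mu_1$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:typical}]
By Baire's theorem we may treat each $k$ separately.

\emph{Step 1: the set of markets.}
Fix a ladder market $\mu$, and let $x_1,\dots,x_d$ be the atoms of $\mu_0$ outside $\R\one$. Let $w\ne0$ be the projection of $m(\mu)$ on $\one^\perp$. For $\mu'$ near $\mu$, with mean $m'$, we have $\ip w{m'}>0$. Put
\[
u=b-\frac{\ip b{m'}}{\ip w{m'}}\,w,\qquad v=c-\frac{\ip c{m'}}{\ip w{m'}}\,w .
\]
Let $q(\sigma,\tau,\theta)$ have the weights $\one/n+\sigma u+\tau v+\theta w$. Its mean under $\mu'$ depends only on $\theta$ and is strictly increasing in $\theta$. Its return is $\sigma$ at $b$ and $2^N\tau$ at $2^Nc$. At $x_l$ its return is
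\[
\gamma_l+\theta\zeta_l+\alpha_l(\sigma+\lambda_l\tau),
\]
where $\gamma_l=\ip\one{x_l}/n$, $\zeta_l=\ip w{x_l}$, $\alpha_l=\ip u{x_l}$ and $\lambda_l=\ip v{x_l}/\alpha_l$.

As $\mu'\to\mu$, we have $u\to b$ and $v\to c$. So there are $\rho>0$, $C\ge1$ and an open neighborhood of $\mu$ on which $\alpha_l\ne0$, $1/C\le|\lambda_l|\le C$, and $q(\sigma,\tau,\theta)$ is a portfolio whenever $|\sigma|,|\tau|,|\theta|\le\rho$. For each $\nu$, take $\eta$ from Lemma \ref{L:stable}, and let $O(\mu,\nu)$ be the part of this neighborhood at distance less than $\eta$ from $\mu$. By Lemma \ref{L:dense}, the set
\[
\bigcap_{\nu\ge1}\ \bigcup_{\mu\text{ ladder}}O(\mu,\nu)
\]
is a dense $G_\delta$. Let the law $\mu'$ of $A$ belong to it. For each $\nu$ we work with a ladder market $\mu$ such that $\mu'\in O(\mu,\nu)$.

Given $s,t\in Q$ and $|\theta|\le\rho$, let firm $1$ hold $q(s_1,t_1,\theta)$, and let firm $j\ge2$ hold $q(s_j,t_j,0)$. For Borel $\varphi:\R^k\to[-1,1]$, let $U'_\theta(s,t)$ and $U_\theta(s,t)$ be the expected values of $\varphi$ at the firms' returns under $\mu'$ and $\mu$, respectively. Then $|U'_\theta-U_\theta|\le\eta$, and
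\begin{equation}\label{E:U}
U_\theta(s,t)=\delta\varphi(s)+\delta E[\varphi(2^Nt)]+\sum_{l=1}^d\mu_0(x_l)\,\varphi\big(\gamma_l\one+\theta\zeta_l\iota+\alpha_l(s+\lambda_lt)\big)+\kappa .
\end{equation}
The constant $\kappa$ comes from the atoms in $\R\one$. It is zero if $\varphi$ vanishes on the diagonal.

\emph{Step 2: proof of (a).}
The portfolios $q(\sigma,\tau,0)$ are those of the submarket with the four assets $q(\pm\rho,\pm\rho,0)$. They have the same mean, so every profile in this submarket is an equilibrium. Hence, for $\varphi=f_1$, the function $U'_0$ does not depend on $(s_1,t_1)$. By \eqref{E:U}, Lemma \ref{L:stable} applies with $\Psi=U'_0-\kappa$. Since $\nu$ is arbitrary, $f_1$ is independent of $r_1$. The other firms are treated in the same way.

\emph{Step 3: in (b), $g=0$ almost everywhere.}
Take $\varphi=g$. By \eqref{E:sign},
\begin{equation}\label{E:Usign}
U_\theta\le\eta\ \text{ for }\theta<0,\qquad U_\theta\ge-\eta\ \text{ for }\theta>0 .
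\end{equation}
Since $\alpha_l\ne0$, the parameter $\theta$ enters \eqref{E:U} only by translating finitely many terms in the variable $s_1$. Translation is continuous in $L^1_{\rm loc}$, so $U_\theta\to U_0$ in $L^1(Q^2)$ as $\theta\to0$. Thus $|U_0|\le\eta$ almost everywhere.

Applying Lemma \ref{L:stable} for every $\nu$ gives $g(y+h,x)=g(y,x)$ for almost every $(y,x,h)$. So $g(y,x)=\bar g(x)$ almost everywhere, for some function $\bar g$. By antisymmetry, $\bar g(x)=-\bar g(y)$ for almost every $(x,y)$. Hence $g=0$ almost everywhere.

\emph{Step 4: $g=0$ everywhere.}
Fix any $s\in Q$. For almost every $t\in Q$, all terms of \eqref{E:U} except the first vanish, both at $\theta=\rho$ and at $\theta=-\rho$. Here we use Step 3 and $\alpha_l\lambda_l\ne0$. By \eqref{E:Usign}, $|\delta g(s)|\le\eta$. Fixing $t$ and varying $s$ gives, in the same way, $|\delta E[g(2^Nt)]|\le\eta$ for every $t\in Q$.

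Thus \eqref{E:ridge} holds at every point, with $\Phi_l=\Psi=0$. As $\nu$ is arbitrary, $g(y,x)=g(x,x)=0$ for all $x,y$.

\emph{Step 5: the plan is constant.}
Since $g=0$, both inequalities in \eqref{E:sandwich} are equalities. For $\varphi=f_1$, the function $U'_{-\rho}$ therefore does not depend on $(s_1,t_1)$. As in Step 2, $f_1$ is independent of its first argument. It is also symmetric, so it is constant.
\end{proof}

\subsection{Three assets with heavy tails}\label{S:heavy}

The last result shows that the moment assumption cannot be removed from Theorem \ref{T:few}(b).

\begin{theorem}\label{T:heavy}
There is a market $A$ of three assets with distinct finite means, in which every constant in $[0,1]$ is a portfolio, such that every two-firm plan that is universal over $A$ is constant on $(0,1)^2$.
\end{theorem}

Under such a plan, every profile is an equilibrium in the submarket of the two riskless assets $1/4$ and $3/4$. Hence no two-firm plan is exact in all submarkets of $A$.

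\begin{lemma}\label{L:heavy}
There is a countably supported $Y$ with $E|Y|<\infty$ and $E[Y]=0$ that has the following property. Let $\varphi:\R\to\R$ be bounded and Borel, and let $\rho>0$. If
\begin{equation}\label{E:drift}
m\,E[\varphi(m+tY)]\ge0\qquad\text{for all }|m|,|t|\le\rho,
\end{equation}
then $\varphi$ is identically zero.
\end{lemma}

\begin{proof}
\emph{Step 1: the distribution.}
Put $c_j=1-2^{-j}$. On the unit disc define
\[
B(w)=\prod_{j\ge1}\frac{w+c_j}{1+c_jw},\qquad \beta(w)=(1-w)(1+w)^2B(w)=\sum_{l\ge0}\beta_lw^l .
\]
Since $|1+c_jw|\ge|1+w|/2$, we have
\[
|B'(w)|\le\sum_j\frac{1-c_j^2}{|1+c_jw|^2}\le\frac8{|1+w|^2}.
\]
So $\beta'$ is bounded. Hence $\sum l^2\beta_l^2<\infty$, which gives $\sum|\beta_l|<\infty$. Letting $w\uparrow1$ gives $\sum\beta_l=0$.

Let $Y$ equal $\operatorname{sgn}(\beta_l)2^l$ with probability proportional to $|\beta_l|2^{-l}$. Then $Y$ is integrable, never zero, and has mean zero. Put
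\[
P(z)=\beta(z/2),\qquad P^*(z)=\sum_l|\beta_l|2^{-l}z^l .
\]
Both are bounded on $\{|z|<2\}$. The function $P$ is positive on $[0,2)$, and its zeros $-2c_j$ accumulate at $-2$. So both series have radius of convergence exactly $2$. In particular, $Y$ is unbounded.

\emph{Step 2: a uniqueness statement.}
Let $(a_j)_{j\in\Z}$ be bounded, let $\Pi(z)=\sum\pi_lz^l$, and suppose that $\sum_l\pi_la_{j+l}=0$ for all $j\le0$. We claim that $a\equiv0$ in each of two cases:
\[
\text{(i) }\Pi=P\text{ and }a_j\ge0\text{ for }j\le0;\qquad\text{(ii) }\Pi=P^*\text{ and }a_j=0\text{ for }j\le0 .
\]
Put $V_-(z)=\sum_{j\ge0}a_{-j}z^j$ for $|z|<1$, and $V_+(z)=\sum_{j\ge1}a_jz^{-j}$ for $|z|>1$. Expand $\Pi V_+$ in a Laurent series on $\{1<|z|<2\}$. The equations say that its part with nonnegative powers is $-\Pi V_-$. Thus $\Pi V_-$ extends analytically to $\{|z|<2\}$.

In case (i), $V_-$ has nonnegative coefficients. By Pringsheim's theorem its radius of convergence, if finite, is a singular point. Since $P>0$ on $[1,2)$, this radius is at least $2$. In case (ii), $V_-=0$. In both cases,
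\[
\Pi\,(V_-+V_+)=R\qquad\text{on }\{1<|z|<2\},
\]
where $R$ contains only negative powers and so is analytic on $\{|z|>1\}$.

In case (i), the zeros of $R$ accumulate at $-2$. Hence $R=0$, and $a\equiv0$ by uniqueness of Laurent coefficients. In case (ii), suppose that $V_+\not\equiv0$. Then $P^*=R/V_+$ extends meromorphically across $\{|z|=2\}$. Being bounded inside this circle, it has no pole on it. Its radius of convergence then exceeds $2$, a contradiction.

\emph{Step 3: the function $\varphi$.}
Let $m$ tend to $0$ from both sides in \eqref{E:drift}. Continuity of translation in $L^1_{\rm loc}$, applied to each value of $Y$, gives $E[\varphi(tY)]=0$ for almost every $t\in[-\rho,\rho]$. So for almost every $t\in(0,\rho]$, this equality holds at all the points $\pm2^jt$ with $j\le0$. Fix such a $t$.

By \eqref{E:drift}, $\varphi(m)\ge0\ge\varphi(-m)$ for $0<m\le\rho$. Subtracting the equalities at $2^jt$ and $-2^jt$ shows that case (i) applies to $a_j=\varphi(2^jt)-\varphi(-2^jt)$. This sequence therefore vanishes, and the signs force $\varphi(\pm2^jt)=0$ for $j\le0$. Adding the equalities shows that case (ii) applies to $a_j=\varphi(2^jt)+\varphi(-2^jt)$. Hence $\varphi(\pm2^jt)=0$ for all $j\in\Z$, so $\varphi=0$ almost everywhere.

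Finally, fix $\tau\in\R$ and a value $y$ of $Y$ with $|y|\ge(|\tau|+\rho)/\rho$. For $|m|\le\rho$, put $t=(\tau-m)/y$, so that $|t|\le\rho$. For every other value $y'$ of $Y$, the number $m+ty'$ is a nonconstant affine function of $m$. Thus, for almost every $m\in[-\rho,\rho]$,
\[
E[\varphi(m+tY)]=\Pr(Y=y)\,\varphi(\tau).
\]
Using \eqref{E:drift} with both signs of $m$ gives $\varphi(\tau)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:heavy}]
Take $Y$ from Lemma \ref{L:heavy}, and let $A=(1,\ \frac12+Y,\ -\frac12-Y)$. Its portfolios are the variables $x+tY$ with $(x,t)$ in the triangle with vertices $(1,0)$, $(\frac12,1)$ and $(-\frac12,-1)$. This triangle contains $[0,1]\times\{0\}$, and $(x,0)$ is an interior point for $0<x<1$.

Fix $x\in(0,1)$. By \eqref{E:sign}, the function $\varphi(\tau)=g(x+\tau,x)$ satisfies \eqref{E:drift} for small $\rho$. Hence $f_1(y,x)=f_1(x,y)$ for all $y\in\R$.

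Now \eqref{E:sandwich} gives $E[f_1(q,x)]=f_1(x,x)$ for every portfolio $q$ with $E[q]<x$. So the function $\varphi(\tau)=f_1(x/2+\tau,x)-f_1(x,x)$ also satisfies \eqref{E:drift} for small $\rho$. Hence $f_1(y,x)=f_1(x,x)$ for all $y\in\R$. For $x,y\in(0,1)$ we conclude that
\[
f_1(x,x)=f_1(y,x)=f_1(x,y)=f_1(y,y). \qedhere
\]
\end{proof}

\section{Conclusions and additional comments}\label{S:end}

The impossibility theorems of LL do not require uncertainty about the underlying assets. The portfolios of four known assets typically suffice. For assets with distinct means and a finite moment of order greater than one, three never do.

Like those of LL, our negative results concern exact optimality. They also need unbounded returns, and they give no positive lower bound on the DM's loss. If she applies the linear plan of LL to returns clipped to $[-M,M]$, each firm maximizes its expected clipped return. In any submarket, her equilibrium loss per firm is then at most $2E[(\max_j|X_j|-M)^+]$, which tends to zero as $M$ grows.

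Two questions remain open. Our positive result uses countable support, through almost periodicity in Lemma \ref{L:balance}, and we have not determined the critical number of assets when returns have densities. We also do not know whether the conclusions of Theorem \ref{T:typical} hold for some market of independent assets.

\end{document}
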